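\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\CR}{\mathrm{CR}}

\title{Minimax rates and statistical gain in semi-supervised unmatched linear regression with known noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression in fixed dimension $p$ from $m$ matched pairs and independent unmatched samples of $n$ covariates and $n$ responses. The noise distribution is known, the covariate distribution is not, and the regression vector lies in a ball around the origin. We determine how many matched pairs the unmatched data replace, with no restriction on $m/n$. For smooth light-tailed noise, such as Gaussian noise, and any non-degenerate covariate distribution with an exponential moment, the minimax squared error is of order $1/(m+n^{1/\kappa})$, where $\kappa$ is rational or infinite. One always has $\kappa\ge 2p-1$, and for generic covariate distributions $\kappa$ equals $2p-1$ or $2p$. In contrast, for Laplace noise and generic bounded covariates, the same formula holds with $\kappa=3/2$ for all $p\ge2$. In the smooth case we also give a confidence region with finite-sample coverage which is optimal at every regression vector, up to a constant factor in the sample sizes. When $n=m^\gamma$, its gain in volume has an exponent that is piecewise linear in $\gamma$. For Gaussian noise and bounded covariates, the empirical likelihood estimator of Balabdaoui and Chen, restricted to the ball, attains the minimax rate for all $m$ and $n$. The key step in the smooth case is that the Hellinger distance between two response distributions is equivalent to the distance between finitely many of their moments.
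\end{abstract}

\section{Background and contributions}

\subsection{An overview}

In unmatched linear regression, the vector $\beta_0\in\R^p$ in the model
\[
Y=\beta_0^\top X+\epsilon
\]
has to be estimated from a sample of covariates and a separate sample of responses. Such data reveal only the two marginal distributions, which need not determine $\beta_0$. \citet{AB} showed that a minimum distance estimator is asymptotically normal at a fixed $\beta_0$, under identifiability and regularity conditions. \citet{BSS} review when identifiability holds and explain why general positive results are hard to obtain, even for independent covariates.

\citet{BC} restored identifiability by adding $m$ matched pairs to the $n$ unmatched observations. They introduced the semi-supervised learning empirical maximum likelihood estimator (SSLEMLE) and proved its asymptotic normality when $m/n\to\lambda\in(0,1)$. They measured the value of the unmatched sample by the \emph{statistical gain}, the factor by which it shrinks the volume of a confidence ellipsoid. Binary responses are considered in \citet{BC2}.

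When $m$ is proportional to $n$, the gain is a constant. The situation that motivates the model, however, is one where matched pairs are scarce and $n$ is of larger order than $m$. How many matched pairs does the unmatched sample then replace? How small can a valid confidence region be? Is the SSLEMLE optimal? The Fisher information at a fixed $\beta_0$ cannot settle these questions, because the information matrix of the unmatched sample may be singular, and the set of vectors compatible with the marginals may be curved or disconnected. To our knowledge, no minimax rate has been published for this model, even for $m=0$.

Minimax rates are available for unmatched \emph{monotone} regression \citep{RW,DM}. There is also a large literature on shuffled regression, where both samples concern the same individuals. Without noise, $2p$ generic shuffled measurements determine every $\beta_0$ \citep{UHV}, and the first $p$ power sums leave finitely many candidates \citep{Tsa}. With small noise, the dependence between the two samples makes estimation possible even for Gaussian covariates \citep{GWX}. That source of information is absent here, since our samples are independent.

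Several ideas used below come from other problems. Moment matching governs the rates for finite mixtures \citep{HK,WY} and for multi-reference alignment \citep{BNR}. For finite Gaussian mixtures, \citet{DWYZ} proved an equivalence between Hellinger and moment distances. Hilbert's basis theorem and resolution of singularities are central tools in the theory of singular analytic models of \citet{Wat}. Our response densities are mixtures with infinitely many components and need not be analytic in $\beta$, so we rely on the division theorem of \citet{Mal} for smooth functions. Our lower bound on volumes uses the argument of \citet{Pratt}, and our dimension counts follow those in Whitney's embedding theorem.

\subsection{The setting and contributions}

The noise $\epsilon$ is independent of $X$. It has mean zero, variance $\sigma^2$, a known density $f$ and distribution function $F^\epsilon$. The distribution of $X$ is unknown and is called the \emph{design}. We assume that $\beta_0\in\Theta=\{\beta\in\R^p:\|\beta\|\le R\}$, and we observe three independent samples:
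\begin{itemize}
\item $m\ge0$ independent copies $(X_k,Y_k)$ of $(X,Y)$;
\item $n\ge1$ independent copies $\tilde X_i$ of $X$;
\item $n$ independent copies $\tilde Y_j$ of $Y$.
\end{itemize}
The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the design, $f$, $p$ and $R$. They do not depend on $m$, $n$ or, unless stated otherwise, $\beta_0$.

Our contributions are as follows. Except where another noise is named, they require smooth light-tailed noise and a non-degenerate design with an exponential moment; see (A0) and (A1) below.
\begin{itemize}
\item We show that finitely many moments determine the Hellinger distance between response distributions, up to constants and uniformly on $\Theta$. No identifiability or rank condition is needed.
\item We give a confidence region which does not use the design and is optimal at every $\beta_0$, up to a constant factor in the sample sizes.
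\item We prove that the minimax squared error is of order $1/(m+n^{1/\kappa})$. Thus $n$ unmatched observations are worth $n^{1/\kappa}$ matched pairs. Every design has $\kappa\ge2p-1$. Generic designs, and generic designs with independent coordinates, are identifiable and have $\kappa\in\{2p-1,2p\}$.
\item For bounded designs and the noise densities $f(t)\propto\exp(-|t/d|^\alpha)$ of \citet{BC}, the answer depends on the parity of the integer $\alpha$. For even $\alpha$, the SSLEMLE over $\Theta$ attains the minimax rate. For odd $\alpha$ and generic designs, $\kappa$ is replaced by $\min(\kappa,\alpha+\frac12)$.
\item We show that the optimal gain at an interior point of $\Theta$ has a piecewise linear exponent. We bound the worst-case gain for all designs, and show that the bound is attained by certain designs with i.i.d.\ coordinates in a range of $n$ that grows with $p$.
\end{itemize}

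\subsection{Outline of the paper}

Section \ref{sec:inference} reduces the model to finitely many moments and analyzes the procedures. Section \ref{sec:rates} gives the minimax rates and the statistical gain. Section \ref{sec:discussion} discusses the limits of the results. All proofs are in the appendices.

\section{Optimal inference at all sample sizes}\label{sec:inference}

\subsection{Reduction to finitely many moments}

We use the following assumptions.
\begin{description}
\item (A0) $\E e^{c\|X\|}<\infty$ for some $c>0$, and $\Sigma=\E[XX^\top]$ is positive definite.
\item (A1) The density $f$ is positive and infinitely differentiable, $\E e^{c|\epsilon|}<\infty$ for some $c>0$, and $\E|f^{(k)}(\epsilon)/f(\epsilon)|^q<\infty$ for all integers $k,q\ge1$.
\end{description}
Assumption (A0) allows Gaussian, discrete and dependent covariates. Assumption (A1) covers Gaussian and logistic noise, and $f(t)\propto\exp(-|t/d|^\alpha)$ for every even $\alpha$.

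Let $f_\beta$ and $F_\beta$ be the density and the distribution function of $\beta^\top X+\epsilon$. Put $H(\beta,b)^2=\int(\sqrt{f_\beta}-\sqrt{f_b})^2$, and define
\[
M_k(\beta)=\E(\beta^\top X)^k,\qquad \Phi_k=(M_1,\dots,M_k),\qquad \Delta_k(\beta,b)=M_k(\beta)-M_k(b).
\]
Each $\Delta_k$ is a homogeneous polynomial of degree $k$ in $(\beta,b)$. By Hilbert's basis theorem there is a smallest integer $K$, depending on the design, such that every $\Delta_k$ lies in the polynomial ideal generated by $\Delta_1,\dots,\Delta_K$. Set
\[
D(\beta,b)=\|\Phi_K(\beta)-\Phi_K(b)\|.
\]
Then $|\Delta_k|\lesssim D$ on $\Theta^2$ for each fixed $k$.

\begin{theorem}\label{thm:moments}
Suppose that (A0) and (A1) hold. Then, for all $\beta,b\in\Theta$,
\[
c\,D(\beta,b)\le\|F_\beta-F_b\|_\infty\le H(\beta,b)\le C\,D(\beta,b).
\]
\end{theorem}

Hilbert's theorem alone shows that these distances vanish together. Theorem \ref{thm:moments} shows that they vanish at the same speed, with no loss of a power or a logarithm, however singular their zero set is. In particular, the Kolmogorov distance, which is easy to estimate, is as informative as the likelihood up to a constant.

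\subsection{A confidence region and two estimators}

Define a pseudo-metric and its balls by
\[
\rho_{m,n}(\beta,b)^2=m\|\beta-b\|^2+nD(\beta,b)^2,\qquad
\mathcal S_{m,n}(\beta_0,t)=\{\beta\in\Theta:\rho_{m,n}(\beta,\beta_0)\le t\}.
\]
Let $\mathbf X$ and $\mathbf Y$ be the design matrix and response vector of the matched sample, and let $\Pi$ be the orthogonal projection on the column space of $\mathbf X$. Let $\mathbb F_n$ be the empirical distribution function of the $\tilde Y_j$. Put
\[
S_m(\beta)=\sigma^{-2}\|\Pi(\mathbf Y-\mathbf X\beta)\|^2,\qquad
T_n(\beta)=n\sup_y\Big|\mathbb F_n(y)-\frac1n\sum_{i=1}^nF^\epsilon(y-\beta^\top\tilde X_i)\Big|^2,
\]
with $S_0=0$. The statistic $T_n$ is the supremum-norm version of the criterion of \citet{AB}. Let $\widehat\beta$ minimize $S_m+T_n$ over $\Theta$. For fixed $\delta\in(0,1/10]$, let
\[
\CR=\{\beta\in\Theta:\ S_m(\beta)\le2p/\delta,\ \ T_n(\beta)\le2\log(8/\delta)\}.
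\]
Neither procedure uses $K$ or the design. We call a jointly measurable random set $\mathcal C$ \emph{valid} if $\Prob_\beta(\beta\in\mathcal C)\ge1-\delta$ for all $\beta\in\Theta$ under the true design. A valid region is allowed to use that design.

\begin{theorem}\label{thm:region}
The region $\CR$ is valid for every design. Under (A0) and (A1),
\begin{equation}\label{eq:oracle}
\E_{\beta_0}\,\rho_{m,n}(\widehat\beta,\beta_0)^2\le C,
\end{equation}
and for each $\eta>0$ there are $0<t_1<t_2<\infty$ such that the following hold for all $m$, $n$ and $\beta_0\in\Theta$.
\begin{enumerate}[(i)]
\item $\Prob_{\beta_0}\{\CR\subseteq\mathcal S_{m,n}(\beta_0,t_2)\}\ge1-\eta$.
\item Every valid region $\mathcal C$ satisfies $\Prob_{\beta_0}(\beta\in\mathcal C)\ge1-\delta-\eta$ for all $\beta\in\mathcal S_{m,n}(\beta_0,t_1)$.
\end{enumerate}
\end{theorem}

Multiplying both sample sizes by $(t_2/t_1)^2$ turns the ball in (i) into the ball in (ii). Hence, given a constant multiple of the data, $\CR$ keeps with high probability only vectors that no valid region can reliably exclude.

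The SSLEMLE over $\Theta$ is a maximizer over $\Theta$ of
\[
\ell(\beta)=\sum_{j=1}^n\log\Big(\frac1n\sum_{i=1}^nf(\tilde Y_j-\beta^\top\tilde X_i)\Big)+\sum_{k=1}^m\log f(Y_k-\beta^\top X_k).
\]
We study it under the conditions on the covariates and the noise used by \citet{BC}:
\begin{description}
\item (A2) $\|X\|\le B$ almost surely, and $f(t)=c_\alpha\exp(-|t/d|^\alpha)$ for an integer $\alpha\ge1$ and some $d>0$.
\end{description}

\begin{theorem}\label{thm:mle}
Suppose that (A0) and (A2) hold with $\alpha$ even. Then the SSLEMLE over $\Theta$ satisfies \eqref{eq:oracle} for all $m\ge0$, $n\ge1$ and $\beta_0\in\Theta$.
\end{theorem}

\section{Minimax rates and statistical gain}\label{sec:rates}

\subsection{The minimax risk}

For a given design, consider
\[
\mathcal R_{m,n}=\inf_{\widetilde\beta}\ \sup_{\beta_0\in\Theta}\ \E_{\beta_0}\|\widetilde\beta-\beta_0\|^2,
\]
where the estimators may use the design. Call the design \emph{identifiable} if $\beta^\top X$ and $b^\top X$ have different distributions whenever $\beta\ne b$. Let $k_0$ be the smallest $k$ for which $\Phi_k$ is injective on $\R^p$, with $k_0=\infty$ if there is none.

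\begin{theorem}\label{thm:minimax}
Suppose that (A0) and (A1) hold. There is an exponent $\kappa\in\mathbb Q\cup\{\infty\}$, depending only on the design, such that for all $m\ge0$ and $n\ge1$,
\begin{equation}\label{eq:rate}
\mathcal R_{m,n}\asymp\frac1{m+n^{1/\kappa}}.
\end{equation}
Every estimator satisfying \eqref{eq:oracle} attains this rate. The exponent is finite if and only if the design is identifiable, and
\[
\kappa\ge k_0\ge2p-1.
\]
\end{theorem}

Thus, with smooth noise, no design allows the unmatched sample to improve the minimax rate before $n$ exceeds the order $m^{2p-1}$. The obstruction is topological. Only odd moments distinguish $\beta$ from $-\beta$, and by the Borsuk--Ulam theorem the first $p-1$ of them vanish in some direction. This also matters for signals as large as the noise, as the next bound shows.

\begin{proposition}\label{prop:explicit}
Let $\epsilon\sim\mathcal N(0,\sigma^2)$, let $X$ be bounded with $\Sigma$ positive definite, and let $A>0$. There is a vector $\beta$ with $\operatorname{ess\,sup}|\beta^\top X|=A\sigma$ such that the two error probabilities of any test of $\beta$ against $-\beta$ based on the unmatched sample have sum at least
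\[
1-\Big(\frac{2n\,e^{3A^2/2}A^{4p-2}}{(2p-1)!}\Big)^{1/2}.
\]
\end{proposition}

For $p=10$, $A=1$ and $n=10^{15}$, this sum exceeds $0.7$, whatever the bounded design.

\subsection{Generic designs}

The universal lower bound on $\kappa$ is typically attained, or missed by one. Call a design \emph{regular} if $\Phi_{2p}$ is injective and the Jacobian of $\Phi_{2p-1}$ has rank $p$ at every $\beta\ne0$. Regularity depends only on the \emph{moment vector}, by which we mean the mixed moments of $X$ of orders $1,\dots,2p$.

\begin{theorem}\label{thm:generic}
Consider designs satisfying (A0).
\begin{enumerate}[(i)]
\item There is a nonzero polynomial in the moment vector outside whose zero set every design is regular. A regular design has $\kappa=k_0\in\{2p-1,2p\}$, and
\begin{equation}\label{eq:separation}
\|\Phi_{k_0}(\beta)-\Phi_{k_0}(b)\|\gtrsim(\|\beta\|\vee\|b\|)^{k_0-1}\|\beta-b\|,\qquad\beta,b\in\Theta.
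\end{equation}
\item For $p\ge2$, each of the values $2p-1$ and $2p$ occurs on a nonempty open set of moment vectors of compactly supported densities.
\item There is a nonzero polynomial in the first $2p$ cumulants of the coordinates of $X$ outside whose zero set every design with independent coordinates has $\kappa=k_0\in\{2p-1,2p\}$.
\end{enumerate}
\end{theorem}

In particular, generic designs in both classes identify \emph{every} regression vector from $2p$ moments of the response. For a regular design and smooth noise, \eqref{eq:oracle} and \eqref{eq:separation} give
\[
\E_{\beta_0}\|\widehat\beta-\beta_0\|^2\lesssim\frac1{m+n^{1/\kappa}+n\|\beta_0\|^{2\kappa-2}}.
\]
This reconciles the slow minimax rate with root-$n$ convergence at a fixed $\beta_0\ne0$: the least favourable vectors are weak signals.

\subsection{Noise with a singularity}

For odd $\alpha$, the derivative $f^{(\alpha)}$ in (A2) jumps at the origin, so (A1) fails. Responses near zero then reveal the shape of a weak signal.

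\begin{theorem}\label{thm:odd}
Suppose that (A0) and (A2) hold with $\alpha$ odd, and that the design is regular. Then, for all $m\ge0$ and $n\ge1$,
\[
\mathcal R_{m,n}\asymp\frac1{m+n^{1/\kappa_\alpha}},\qquad \kappa_\alpha=\min\{k_0,\alpha+\tfrac12\}.
\]
The rate is attained by an estimator which uses the design only through $B$ and $k_0$.
\end{theorem}

For example, take a regular bounded design with $p=4$. Then $n$ unmatched observations are worth $n^{2/3}$ matched pairs under Laplace noise, but only $n^{1/7}$ or $n^{1/8}$ under Gaussian noise.

\subsection{The statistical gain of the unmatched sample}

The unmatched sample can make a confidence region thin long before it reduces its diameter. Let $V_{m,n}(\beta_0)$ be the infimum, over valid regions $\mathcal C$, of the median of $\vol(\mathcal C)$ under $\beta_0$. The matched sample alone gives a volume of order $m^{-p/2}$, so we define the optimal gain by
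\[
G_{m,n}(\beta_0)=m^{-p/2}/V_{m,n}(\beta_0).
\]

\begin{theorem}\label{thm:gain}
Suppose that (A0) and (A1) hold and that $n\ge m\ge2$.
\begin{enumerate}[(i)]
\item For each interior point $\beta_0$ of $\Theta$ there is a continuous function $g$ on $[1,\infty)$, made of finitely many affine pieces with rational coefficients, such that
\[
G_{m,n}(\beta_0)=m^{g(\gamma)+o(1)}\quad\text{as }m\to\infty\text{ and }\log n/\log m\to\gamma.
\]
\item Let $q$ be the maximal rank of the Jacobian of $\Phi_K$. At each interior point where this rank is attained, hence at almost every point, $G_{m,n}(\beta_0)\asymp(n/m)^{q/2}$ for all large $m$. Here the constants may depend on $\beta_0$.
\item The worst-case gain satisfies
\begin{equation}\label{eq:worst}
\inf_{\beta_0\in\Theta}G_{m,n}(\beta_0)\lesssim\prod_{k\ge1}\max\Big(1,\frac n{m^k}\Big)^{1/2}.
\end{equation}
The reverse inequality holds for $n\le m^{L+1}$ if $X$ has i.i.d.\ coordinates whose first $L$ cumulants are nonzero and $p>L(L+1)/2+1$.
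\end{enumerate}
The region $\CR$ achieves the gains in (i), in (ii) and in the reverse inequality of (iii).
\end{theorem}

The rank in (ii) is that of the matrix $\Gamma_1$ of \citet{BC}, the Fisher information of one unmatched response. For the designs in (iii), which include i.i.d.\ exponential covariates, one more factor enters the guaranteed gain each time $n$ passes a power of $m$. We can also extend the Gaussian gain formula of \citet{BC} to all ratios, up to constants.

\begin{corollary}\label{cor:gauss}
Let $X\sim\mathcal N(\mu,\Sigma_X)$ with $\Sigma_X$ positive definite and $p\ge2$, and assume (A1). Fix an interior point $\beta_0\ne0$ of $\Theta$. For $n\ge m$ and $m$ large, with constants depending on $\beta_0$,
\[
G_{m,n}(\beta_0)\asymp
\begin{cases}
(n/m)^{1/2}&\text{if }\mu=0,\\
n/m&\text{if }\mu\ne0\text{ and }\Sigma_X\beta_0\notin\R\mu,\\
(n/m)^{1/2}\max(1,n/m^2)^{(p-1)/4}&\text{if }\mu\ne0\text{ and }\Sigma_X\beta_0\in\R\mu.
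\end{cases}
\]
If $\mu=0$, every valid convex region has median volume at least $cm^{-(p+1)/2}$.
\end{corollary}

Two effects appear that cannot be seen when $m/n\to\lambda>0$. First, for $\mu=0$ the gain of a valid ellipsoid is at most of order $\sqrt m$, so ellipsoids are suboptimal once $n/m^2\to\infty$. Second, the aligned case $\Sigma_X\beta_0\in\R\mu$ has the smaller gain for small fixed $\lambda$, but the larger gain when $p\ge4$ and $n=m^\gamma$ with $\gamma>2(p-2)/(p-3)$.

\section{Conclusions and discussion}\label{sec:discussion}

Under (A0) and (A1), what can be learned from the two samples is described by the pseudo-metric $\rho_{m,n}$, whose square is a polynomial. Minimax risks and optimal volumes thereby become questions of real algebraic geometry. The two criteria give different pictures: the volume improves as soon as $n/m$ is large, whereas the minimax rate improves only when $n/m^\kappa$ is large.

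The results have several limits. The dimension is fixed, and the constants in Theorem \ref{thm:moments} are neither explicit nor uniform over designs. The noise distribution is known, including its scale, and the lower bounds use the independence of the two unmatched samples. For odd $\alpha$ we treat only regular designs, and only the minimax risk. Finally, we have shown that \eqref{eq:worst} is sharp only in the range stated in Theorem \ref{thm:gain}.

\section*{Appendix A: Proofs of the main results}

We write $\xi$ for a nonnegative random variable which does not depend on the argument $\beta$ and satisfies $\E\xi^2\le C$. It may change from line to line. For a closed ball $U\subset\R^l$, put $\|g\|_{r,U}=\max_{|\nu|\le r}\sup_U|\partial^\nu g|$. We use Sobolev's inequality in the form
\begin{equation}\label{eq:sobolev}
\|g\|_{r,U}^2\le C_{r,U}\sum_{|\nu|\le r+l}\int_U(\partial^\nu g)^2.
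\end{equation}
Let $J$ be the ideal generated by $\Delta_1,\dots,\Delta_K$ in $C^\infty(\R^{2p})$. It contains every $\Delta_k$. A \emph{point functional} is a finite linear combination of partial derivatives, of order zero or more, evaluated at one point.

\subsection*{A.1 Proofs for Section \ref{sec:inference}}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Put $g_y(\beta,b)=f_\beta(y)-f_b(y)$. Then
\begin{equation}\label{eq:triangular}
\int y^kg_y\,dy=\sum_{j=1}^k\binom kj\E[\epsilon^{k-j}]\,\Delta_j,\qquad k\ge0.
\end{equation}
We first show that $g_y\in J$ for every $y$. Let $\mathcal L$ be a point functional which vanishes on $J$, and put $u(y)=\mathcal Lg_y$. By Lemma \ref{lem:envelope}(ii) and Leibniz's rule, we may apply $\mathcal L$ under the integral in \eqref{eq:triangular}. Hence $\int y^ku(y)\,dy=0$ for all $k\ge0$. By Lemma \ref{lem:envelope}(i), the Fourier transform of $u$ is analytic in a strip around the real axis. All its derivatives vanish at zero, so it vanishes identically. Since $u$ is continuous, $u(y)=0$ for every $y$. Lemma \ref{lem:division}(i) now gives $g_y\in J$.

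Dividing by the smooth positive function $\sqrt{f_\beta(y)}+\sqrt{f_b(y)}$, we find that
\begin{equation}\label{eq:root}
(\beta,b)\mapsto\sqrt{f_\beta(y)}-\sqrt{f_b(y)}\quad\text{belongs to }J\text{ for every }y.
\end{equation}
By Lemmas \ref{lem:division}(ii) and \ref{lem:envelope}(ii), there is a function $W$ with $\int(1+|y|)^kW(y)^2dy<\infty$ for all $k$ such that, on $\Theta^2$,
\[
\big|\sqrt{f_\beta(y)}-\sqrt{f_b(y)}\big|\le CW(y)D(\beta,b),\qquad|g_y(\beta,b)|\le CW(y)^2D(\beta,b).
\]
The first bound gives $H\le CD$. The Kolmogorov distance is at most the total variation distance, which is at most $H$.

For the remaining inequality, note that the system \eqref{eq:triangular} is triangular with unit diagonal. Thus $D\le C\max_{k\le K}|\int y^kg_y\,dy|$. Split each integral at $|y|=A\ge1$ and integrate by parts on $[-A,A]$. This yields
\[
D\le CA^K\|F_\beta-F_b\|_\infty+CD\int_{|y|>A}|y|^KW(y)^2dy.
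\]
For a large fixed $A$, the last term is at most $D/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:region}]
Let $P$ be the design and $P_n$ the empirical measure of the $\tilde X_i$. We have
\begin{equation}\label{eq:halfspace}
\frac1n\sum_iF^\epsilon(y-\beta^\top\tilde X_i)-F_\beta(y)=\int(P_n-P)\{x:\beta^\top x\le y-e\}\,f(e)\,de.
\end{equation}
So $\sqrt{T_n(\beta_0)/n}$ is at most the sum of two one-sample Kolmogorov distances, for the $\tilde Y_j$ and for the $\beta_0^\top\tilde X_i$. Each exceeds $t$ with probability at most $2e^{-2nt^2}$ \citep{Massart}. Hence $\Prob\{T_n(\beta_0)>2\log(8/\delta)\}\le\delta/2$. Also $\E S_m(\beta_0)\le p$, and validity follows from Markov's inequality.

Half-spaces form a VC class, so by \citet[Theorem 2.14.1]{VW},
\begin{equation}\label{eq:vc}
\sup_{\beta,t}|(P_n-P)\{x:\beta^\top x\le t\}|\le\xi/\sqrt n.
\end{equation}
Together with \eqref{eq:halfspace} and Theorem \ref{thm:moments}, this gives $T_n(\beta_0)\le\xi^2$ and $nD(\beta,\beta_0)^2\le CT_n(\beta)+\xi^2$ on $\Theta$.

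Put $u=\beta-\beta_0$. Since $\|\mathbf X^\top\mathbf X-m\Sigma\|\le\xi\sqrt m$ and $\|u\|\le2R$,
\[
cm\|u\|^2-\xi\sqrt m\,\|u\|\le\|\mathbf Xu\|^2\le2\sigma^2\{S_m(\beta)+S_m(\beta_0)\}.
\]
Therefore
\begin{equation}\label{eq:matched}
m\|\beta-\beta_0\|^2\le CS_m(\beta)+\xi^2,\qquad\beta\in\Theta.
\end{equation}
This step does not use (A1). Adding the two bounds gives
\[
\rho_{m,n}(\beta,\beta_0)^2\le C\{S_m(\beta)+T_n(\beta)\}+\xi^2,\qquad\beta\in\Theta,
\]
which implies both \eqref{eq:oracle} and (i).

The squared Hellinger distance between the laws of one matched pair under $\beta$ and $b$ is at most $\|(\sqrt f)'\|_2^2\,(\beta-b)^\top\Sigma(\beta-b)$. The law of the $\tilde X_i$ does not depend on $\beta$. Squared Hellinger distances are subadditive over products, so
\begin{equation}\label{eq:tv}
\mathrm{TV}(\Prob_\beta,\Prob_b)^2\le Cm\|\beta-b\|^2+nH(\beta,b)^2.
\end{equation}
By Theorem \ref{thm:moments}, the right side is at most $C\rho_{m,n}(\beta,b)^2$. Since $\Prob_{\beta_0}(\beta\in\mathcal C)\ge1-\delta-\mathrm{TV}(\Prob_\beta,\Prob_{\beta_0})$, assertion (ii) holds for small $t_1$.
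\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
Assumption (A1) holds because $\alpha$ is even. Write $D=D(\beta,\beta_0)$ and $u=\beta-\beta_0$. We bound three parts of $\ell(\beta)-\ell(\beta_0)$, uniformly on $\Theta$.

\emph{The effect of estimating the design.} Put
\[
w_\beta(x,y)=\frac{f(y-\beta^\top x)}{f_\beta(y)},\qquad e_\beta(y)=\frac1n\sum_iw_\beta(\tilde X_i,y)-1.
\]
For $|t|\le BR$ we have $|\log f(y-t)-\log f(y)|\le C(1+|y|^{\alpha-1})$, and each $f^{(k)}/f$ is a polynomial. Hence $1/w_\beta$, $f_\beta/f_{\beta_0}$ and $|\partial_\beta^\nu w_\beta|$ for $|\nu|\le p$ are all bounded by $N(y)=\exp\{C(1+|y|^{\alpha-1})\}$ when $\beta\in\Theta$ and $\|x\|\le B$. Every moment of $N(Y)$ is bounded uniformly in $\beta_0$.

Each $\partial_\beta^\nu e_\beta(y)$ is an average of centered i.i.d.\ variables, so its second moment is at most $N(y)^2/n$ for $|\nu|\le p$. By \eqref{eq:sobolev},
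\begin{equation}\label{eq:esup}
\E\sup_{\beta\in\Theta}e_\beta(y)^2\le CN(y)^2/n.
\end{equation}
Since $1+e_\beta\ge1/N$, we have $|\log(1+e_\beta)-e_\beta|\le N^2e_\beta^2$. By \eqref{eq:esup}, the sum of these errors over the $\tilde Y_j$ is at most $\xi^2$.

Given the $\tilde X_i$, the variable $\sum_je_\beta(\tilde Y_j)-n\int e_\beta f_{\beta_0}$ is a centered i.i.d.\ sum. Its derivatives up to order $p$ have bounded second moments, so by \eqref{eq:sobolev} its absolute value is at most $\xi$. Finally $\int e_\beta f_\beta=0$, and hence
\[
n\Big|\int e_\beta f_{\beta_0}\Big|=n\Big|\int e_\beta(f_{\beta_0}-f_\beta)\Big|\le nH(\beta,\beta_0)\Big(4\int e_\beta^2Nf_{\beta_0}\Big)^{1/2}\le\xi\sqrt nD.
\]
Altogether,
\begin{equation}\label{eq:part1}
\Big|\sum_j\log\{1+e_\beta(\tilde Y_j)\}\Big|\le\xi^2+\xi\sqrt nD.
\end{equation}

\emph{The marginal likelihood.} Put $v_{\beta,b}=(\sqrt{f_\beta}-\sqrt{f_b})/\sqrt{f_{\beta_0}}$ and
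\[
Z(\beta,b)=n^{-1/2}\sum_j\{v_{\beta,b}(\tilde Y_j)-\E v_{\beta,b}(Y)\}.
\]
Each $v_{\beta,b}(\tilde Y_j)$ belongs to $J$ by \eqref{eq:root}. So does the expectation, by Lemma \ref{lem:division}(i) and differentiation under the integral. Thus $Z\in J$.

The second moment of $\partial^\nu Z$ is at most $\int\{\partial^\nu(\sqrt{f_\beta}-\sqrt{f_b})\}^2dy$, which is locally bounded by Lemma \ref{lem:envelope}. Lemma \ref{lem:division}(ii) and \eqref{eq:sobolev} give $|Z(\beta,\beta_0)|\le\xi D$. Using $\log x\le2(\sqrt x-1)$ and Theorem \ref{thm:moments},
\begin{equation}\label{eq:part2}
\sum_j\log\frac{f_\beta(\tilde Y_j)}{f_{\beta_0}(\tilde Y_j)}\le-nH(\beta,\beta_0)^2+2\sqrt nZ(\beta,\beta_0)\le-cnD^2+\xi\sqrt nD.
\end{equation}

\emph{The matched likelihood.} For even $\alpha$ and all real $e,t$,
\[
(e-t)^\alpha\ge e^\alpha-\alpha e^{\alpha-1}t+c\,e^{\alpha-2}t^2.
\]
Indeed, by homogeneity it suffices to take $e=1$. The polynomial $\{(1-t)^\alpha-1+\alpha t\}/t^2$ is everywhere positive, so it has a positive minimum. Let $\epsilon_k=Y_k-\beta_0^\top X_k$. The sum $\sum_k\epsilon_k^{\alpha-1}X_k$ is centered, and $\sum_k\epsilon_k^{\alpha-2}X_kX_k^\top$ has mean $m\E[\epsilon^{\alpha-2}]\Sigma$. Both are within $\xi\sqrt m$ of their means. Since $\|u\|\le2R$,
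\begin{equation}\label{eq:part3}
\sum_k\log\frac{f(\epsilon_k-u^\top X_k)}{f(\epsilon_k)}\le-cm\|u\|^2+\xi\sqrt m\,\|u\|.
\end{equation}

Combine \eqref{eq:part1}, at $\beta$ and at $\beta_0$, with \eqref{eq:part2} and \eqref{eq:part3}. Writing $\rho=\rho_{m,n}(\beta,\beta_0)$, we obtain $\ell(\beta)-\ell(\beta_0)\le-c\rho^2+\xi\rho+\xi^2$. The left side is nonnegative at a maximizer, so $\rho\le C\xi$ there.
\end{proof}

\subsection*{A.2 Proofs for Section \ref{sec:rates}}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
For $0<r\le2R$ let
\[
h(r)=\min\{D(\beta,b):\ \beta,b\in\Theta,\ \|\beta-b\|=r\}.
\]
This function is semialgebraic. It is nondecreasing because $D(t\beta,tb)\le D(\beta,b)$ for $0<t\le1$. By (A0), moments determine the law of $\beta^\top X$. Thus $D(\beta,b)=0$ if and only if $\beta^\top X$ and $b^\top X$ have the same law.

If the design is not identifiable, scaling shows that $h(r)=0$ for small $r$, and we set $\kappa=\infty$. Otherwise $h>0$. A positive semialgebraic function is asymptotic at $0^+$ to $cr^\kappa$ with $\kappa$ rational, by its Puiseux expansion. Hence $h(r)\asymp r^\kappa$ on $(0,2R]$. Since $D(t\beta,tb)\asymp D(\beta,b)$ for each fixed $t>0$, the exponent does not depend on $R$.

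The map $(M_1,M_3,\dots,M_{2p-3})$ from the unit sphere of $\R^p$ to $\R^{p-1}$ is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $\theta$; for $p=1$ take $\theta=1$. Then $\Phi_{2p-2}(\theta)=\Phi_{2p-2}(-\theta)$, so $k_0\ge2p-1$. If the design is identifiable, then $k_0\le K$, and there are $\beta\ne b$ with $\Phi_{k_0-1}(\beta)=\Phi_{k_0-1}(b)$. For these, $D(t\beta,tb)=O(t^{k_0})$ as $t\to0$. Hence $\kappa\ge k_0$ in all cases.

Suppose that $\widetilde\beta\in\Theta$ satisfies \eqref{eq:oracle}. Its squared risk is at most $C/(m+1)$. If $\kappa<\infty$, Jensen's inequality also gives
\[
\E\|\widetilde\beta-\beta_0\|^2\le C\,\E D(\widetilde\beta,\beta_0)^{2/\kappa}\le Cn^{-1/\kappa}.
\]
For the lower bound, take $r=c(m+n^{1/\kappa})^{-1/2}$ and a pair attaining $h(r)$. For small $c$, \eqref{eq:tv} and Theorem \ref{thm:moments} show that the two laws of the data are within total variation $1/2$. Le Cam's two-point bound gives $\mathcal R_{m,n}\ge r^2/8$.
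\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
We may take $\sigma=1$. Let $\beta$ be the multiple of the above vector $\theta$ for which $T=\beta^\top X$ has $\operatorname{ess\,sup}|T|=A$. With $\varphi$ the standard normal density and $\mathrm{He}_k$ the Hermite polynomials,
\[
f_\beta(y)=\varphi(y)\,\E e^{yT-T^2/2}=\varphi(y)\sum_{k\ge0}M_k(\beta)\,\mathrm{He}_k(y)/k!.
\]
The first expression gives $f_\beta+f_{-\beta}\ge2e^{-A^2/2}\varphi$. By orthogonality,
\[
H(\beta,-\beta)^2\le\int\frac{(f_\beta-f_{-\beta})^2}{f_\beta+f_{-\beta}}\le2e^{A^2/2}\sum_{k\ge2p-1}\frac{A^{2k}}{k!}\le\frac{2e^{3A^2/2}A^{4p-2}}{(2p-1)!}.
\]
Now apply \eqref{eq:tv} with $m=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
(i) The moment vector is, up to fixed factors, the list of coefficients of the forms $M_1,\dots,M_{2p}$. Let these forms vary freely. By homogeneity, regularity can fail only in one of three ways.
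\begin{itemize}
\item $M_k(\beta)=M_k(b)$ for all $k\le2p$, at a pair with $\|\beta\|^2+\|b\|^2=1$ and $b\ne\pm\beta$. Such pairs form a set of dimension $2p-1$, and there are $2p$ conditions.
\item $M_k(\beta)=0$ for all odd $k\le2p-1$, at a unit vector $\beta$. The dimension is $p-1$, and there are $p$ conditions.
\item $v^\top\nabla M_k(\beta)=0$ for all $k\le2p-1$, at unit vectors $\beta,v$. The dimension is $2p-2$, and there are $2p-1$ conditions.
\end{itemize}
Each condition is a nonzero linear condition on $M_k$. To see this, test it on $(a^\top\beta)^k$ with, respectively, $|a^\top\beta|\ne|a^\top b|$, $a^\top\beta\ne0$, or $(a^\top\beta)(a^\top v)\ne0$. Conditions on different forms are independent. Lemma \ref{lem:count}, applied three times, gives the required polynomial as a product.

For a regular design, $2p-1\le k_0\le2p$. The map $\Phi_{k_0}$ is injective, and its Jacobian has rank $p$ away from zero. Consequently
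\begin{equation}\label{eq:annulus}
\|\Phi_{k_0}(\beta)-\Phi_{k_0}(b)\|\ge c\|\beta-b\|\quad\text{whenever }\tfrac12\le\|\beta\|\vee\|b\|\le1.
\end{equation}
Otherwise the ratio of the two norms would tend to zero along a convergent sequence of pairs. Distinct limits contradict injectivity, and equal limits contradict the rank condition. Scaling \eqref{eq:annulus} gives \eqref{eq:separation}. Since $\|\beta\|\vee\|b\|\ge\|\beta-b\|/2$, we get $D(\beta,b)\gtrsim\|\beta-b\|^{k_0}$. Hence $\kappa=k_0$.

(ii) The moment vectors of compactly supported densities form a convex set. The moment vector of $X^*\sim\mathcal N(0,I_p)$ lies in its interior. Otherwise, separation would give a nonconstant polynomial $Q$ with $\E Q(X)\ge\E Q(X^*)$ for all such designs. Letting the design concentrate at a point would give $Q(x)\ge\E Q(X^*)$ for all $x$, which is impossible.

Let $C_k(\beta)$ be the $k$th cumulant of $\beta^\top X$, and $\Psi_k=(C_1,\dots,C_k)$. Moments and cumulants are related by a triangular polynomial bijection. Hence $\Psi_k$ is injective if and only if $\Phi_k$ is. Moreover, every list of forms $(C_1,\dots,C_{2p})$ close to $(0,\|\beta\|^2,0,\dots,0)$ comes from a compactly supported density. In the two constructions below, $C_2(\beta)=\|\beta\|^2$, the number $\eta>0$ is small, and unspecified forms are zero.

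First take $C_{2j-1}(\beta)=\eta\beta_j\|\beta\|^{2j-2}$ for $1\le j\le p$. Then $\Psi_{2p-1}$ is injective and has a smooth left inverse away from zero, so it satisfies an inequality of the form \eqref{eq:annulus}. This inequality persists under small changes of the coefficients, and by homogeneity it implies injectivity. So $k_0=2p-1$ on an open set.

Next take $C_1(\beta)=\eta(\beta_1+\beta_2)$. For $k=3,\dots,2p-1$, take $C_k(\beta)=\eta\beta_i^{k-1}\beta_j$, where $(i,j)$ runs through the $2p-3$ pairs with $i\in\{1,2\}$, $j\ne i$ and $(i,j)\ne(1,2)$. The map $\Psi_{2p-1}(\beta)-\Psi_{2p-1}(b)$ vanishes when $\beta$ and $b$ are the first two coordinate vectors. Up to nonzero factors, the differentials of its components at that point are
\[
d\beta_1+d\beta_2-db_1-db_2,\qquad d\beta_1-db_2,\qquad d\beta_j\ (j\ge3),\qquad db_j\ (j\ne2).
\]
They are linearly independent. By the implicit function theorem, a zero with $\beta\ne b$ persists under small changes of the coefficients. So $k_0\ge2p$ on an open set. Removing the zero set of the polynomial in (i) from both open sets proves (ii).

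(iii) Now $C_k(\beta)=\sum_jc_{jk}\beta_j^k$, where $c_{jk}$ is the $k$th cumulant of the $j$th coordinate. Outside the zero set of a nonzero polynomial in $(c_{jk})$, the following hold for every nonempty $I\subseteq\{1,\dots,p\}$, with $q=|I|$.
\begin{enumerate}[(a)]
\item The map $\Psi_{2q}$ of the subvector $(X_j)_{j\in I}$ is injective.
\item For each set of $2q-1$ indices $k\le2p$, each $b\in(\R\setminus\{0\})^I$ and each $u\in\R^I\setminus\{0\}$, one of these indices satisfies
\[
\Big|\sum_{j\in I}c_{jk}b_j^{k-1}u_j\Big|\ge c\,\big\|(b_j^{k-1}u_j)_{j\in I}\big\|,
\]
where $c>0$ does not depend on $b$ or $u$.
\end{enumerate}
For (a), apply Lemma \ref{lem:count} as in (i). Normalized pairs with $|\beta_j|\ne|b_j|$ for some $j$ have dimension $2q-1$ and impose $2q$ conditions. The other normalized pairs with $\beta\ne b$ have dimension $q-1$ and impose $q$ conditions, one for each odd $k$. For (b), normalize each of the $2q-1$ vectors $(b_j^{k-1}u_j)_j$ to unit length. The resulting tuples do not change when $b$ or $u$ is multiplied by a positive number. Their closure is therefore a compact semialgebraic set of dimension at most $2q-2$. Lemma \ref{lem:count} and compactness give (b).

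By (a), $k_0\in\{2p-1,2p\}$. We claim that
\begin{equation}\label{eq:indep}
\inf\{\|\Psi_{k_0}(\beta)-\Psi_{k_0}(b)\|:\ \beta,b\in\R^p,\ \|\beta-b\|=1\}>0.
\end{equation}
Suppose that the norm tends to zero along a sequence. Put $u=\beta-b$ and $w_{jk}=\beta_j^k-b_j^k$. Pass to a subsequence along which all $b_j$, $u_j$ and $w_{jk}$ converge in $[-\infty,\infty]$. Let $I=\{j:|b_j|\to\infty\}$ and $q=|I|$. For $j\in I$ we have $w_{jk}=(1+o(1))\,k\,b_j^{k-1}u_j$, and for $j\notin I$ the $w_{jk}$ are bounded.

The case $q=0$ contradicts the injectivity of $\Psi_{k_0}$. The case $q=p$ contradicts (b) with $k=1,\dots,2p-1$. Let $0<q<p$ and $l=2(p-q)$.

If $w_{jl}\to0$ for all $j\in I$, then $w_{jk}\to0$ for all $j\in I$ and $k\le l$, and in particular $u_j\to0$ for $j\in I$. The remaining coordinates of $\beta$ and $b$ then converge to distinct vectors with the same first $l$ cumulants. This contradicts (a) for the complement of $I$. Otherwise $\|(w_{jk})_{j\in I}\|\to\infty$ for each of the $2q-1$ indices $k=l+1,\dots,2p-1$, which contradicts (b).

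This proves \eqref{eq:indep}. By scaling, $\|\Psi_{k_0}(\beta)-\Psi_{k_0}(b)\|\gtrsim\|\beta-b\|^{k_0}$ on $\Theta^2$. The left side is at most $CD(\beta,b)$, since cumulants are polynomials in the moments. Hence $\kappa=k_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:odd}]
\emph{Lower bound.} Choose $\beta\ne b$ in the unit ball with $\Phi_{k_0-1}(\beta)=\Phi_{k_0-1}(b)$, and let $0<r\le\min(R,1/B)$. For $|y|>Br$, the density $f$ is smooth on $[y-Br,y+Br]$. Taylor's formula gives
\[
|f_{r\beta}(y)-f_{rb}(y)|\le Cr^{k_0}\sup_{|t-y|\le1,\ t\ne0}|f^{(k_0)}(t)|.
\]
Also $f_{r\beta}(y)\ge\inf_{|t-y|\le1}f(t)$ for all $y$. The square of the above supremum, divided by this infimum, is integrable in $y$. So these values of $y$ contribute at most $Cr^{2k_0}$ to $H(r\beta,rb)^2$.

Let $j=\min(k_0,\alpha)$. Since $f^{(j-1)}$ is Lipschitz, $|f_{r\beta}-f_{rb}|\le Cr^j$ everywhere. So $|y|\le Br$ contributes at most $Cr^{2j+1}$. Thus $H(r\beta,rb)^2\le Cr^{2\kappa_\alpha}$. Inequality \eqref{eq:tv} still holds, because $\sqrt f$ is absolutely continuous with square-integrable derivative. The two-point bound with $r=c(m+n^{1/\kappa_\alpha})^{-1/2}$ proves the lower bound.

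\emph{Upper bound.} By \eqref{eq:matched}, a minimizer of $S_m$ over $\Theta$ has squared risk at most $C/m$. It therefore suffices to obtain the risk $Cn^{-1/\kappa_\alpha}$ from the unmatched sample. For a test function $h$, put $\bar h(t)=\E h(t+\epsilon)$ and
\[
U_h(\beta)=\frac1n\sum_jh(\tilde Y_j)-\frac1n\sum_i\bar h(\beta^\top\tilde X_i),\qquad u_h(\beta)=\E\bar h(\beta_0^\top X)-\E\bar h(\beta^\top X).
\]
For a finite family $\mathcal H$, let $\widetilde\beta$ minimize $\max_{h\in\mathcal H}|U_h|$ over $\Theta$. As $u_h(\beta_0)=0$,
\begin{equation}\label{eq:md}
\E\max_{h\in\mathcal H}u_h(\widetilde\beta)^2\le4\sum_{h\in\mathcal H}\E\sup_\Theta(U_h-u_h)^2.
\end{equation}

Let $\mathcal H_0=\{y,y^2,\dots,y^{k_0}\}$. For this family the right side of \eqref{eq:md} is at most $C/n$. By \eqref{eq:triangular} and \eqref{eq:separation},
\begin{equation}\label{eq:large}
\max_{h\in\mathcal H_0}|u_h(\beta)|\gtrsim(\|\beta\|\vee\|\beta_0\|)^{k_0-1}\|\beta-\beta_0\|.
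\end{equation}
Jensen's inequality gives the risk $Cn^{-1/k_0}$, which settles the case $k_0\le\alpha$.

Suppose now that $k_0>\alpha$. For $k\le k_0$, choose $\psi_k\in C_c^\infty(\R)$ equal to $t^k$ on $[-B,B]$. For $0<s\le1$ put
\[
h_{k,s}(y)=s^{-\alpha}\psi_k^{(\alpha+1)}(y/s).
\]
The distributional derivative $f^{(\alpha+1)}$ is the sum of a point mass $a=-2c_\alpha\alpha!\,d^{-\alpha}\ne0$ at zero and a bounded integrable function $\tilde f$. Integrating by parts $\alpha+1$ times, an even number, gives
\[
\bar h_{k,s}(t)=s\{a\psi_k(t/s)+\omega_{k,s}(t)\},\qquad\omega_{k,s}(t)=\int\psi_k\Big(\frac{t+e}s\Big)\tilde f(e)\,de.
\]
Here $\|\omega_{k,s}'\|_\infty\le\|\psi_k'\|_1\|\tilde f\|_\infty$ and $\|\omega_{k,s}'\|_1\le\|\psi_k'\|_1\|\tilde f\|_1$. If $s/2\le\|\beta\|\vee\|\beta_0\|\le s$, it follows that
\[
u_{h_{k,s}}(\beta)=as\{M_k(\beta_0/s)-M_k(\beta/s)\}+O(s\|\beta-\beta_0\|).
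\]
By \eqref{eq:annulus}, there is a constant $s_*\in(0,1]$ such that, for these pairs and $s\le s_*$,
\begin{equation}\label{eq:small}
\max_{k\le k_0}|u_{h_{k,s}}(\beta)|\ge c\|\beta-\beta_0\|.
\end{equation}
The density of $Y$ is bounded by $\|f\|_\infty$, so $\E h_{k,s}(Y)^2\le Cs^{1-2\alpha}$. The total variation of $\bar h_{k,s}$ is at most $Cs$. Using \eqref{eq:vc}, we obtain
\[
\E\sup_\Theta(U_{h_{k,s}}-u_{h_{k,s}})^2\le Cs^{1-2\alpha}/n.
\]

Put $s_n=n^{-1/(2\alpha+1)}$. Let $\mathcal H$ consist of $\mathcal H_0$ and all $h_{k,s}$ with $k\le k_0$ and $s=2^js_n\le1$, $j\ge0$. Summing a geometric series bounds the right side of \eqref{eq:md} by $Cs_n^{1-2\alpha}/n=Cs_n^2$. Moreover,
\[
\|\beta-\beta_0\|\le2s_n+C\max_{h\in\mathcal H}|u_h(\beta)|,\qquad\beta\in\Theta.
\]
This is trivial if $\|\beta\|\vee\|\beta_0\|\le s_n$. It follows from \eqref{eq:large} if $\|\beta\|\vee\|\beta_0\|>s_*/2$, and from \eqref{eq:small} in the remaining case. Hence the squared risk is at most $Cs_n^2=Cn^{-1/\kappa_\alpha}$.
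\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
Apply Theorem \ref{thm:region} with $\eta=1/10$. If $\nu$ is a probability measure on $\mathcal S_{m,n}(\beta_0,t_1)$ and $\mathcal C$ is valid, Fubini's theorem gives $\E_{\beta_0}\nu(\mathcal C^c)\le1/5$. By Markov's inequality,
\begin{equation}\label{eq:half}
\Prob_{\beta_0}\{\nu(\mathcal C)\ge1/2\}\ge3/5.
\end{equation}
Taking $\nu$ uniform, we obtain
\begin{equation}\label{eq:sandwich}
\tfrac12\vol\mathcal S_{m,n}(\beta_0,t_1)\le V_{m,n}(\beta_0)\le\operatorname{median}\vol(\CR)\le\vol\mathcal S_{m,n}(\beta_0,t_2).
\end{equation}
It remains to estimate the volumes of these balls.

(i) We use simultaneous resolution of singularities \citep[Theorem 2.8]{Wat} for the nonzero polynomials $\|\beta-\beta_0\|^2$ and $D(\beta,\beta_0)^2$. It provides a proper analytic map $\pi$ from a $p$-dimensional manifold onto a neighbourhood of $\beta_0$, which is an isomorphism outside the zero sets of these polynomials. In suitable local coordinates $x$, both polynomials composed with $\pi$, and the Jacobian determinant of $\pi$, are monomials times nonvanishing analytic functions.

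Cover the preimage of a closed ball around $\beta_0$ by finitely many coordinate cubes $[-1,1]^p$. Let $a,a',a''\in\mathbb N_0^p$ be the exponents of the three monomials in a cube. Then $\vol\mathcal S_{m,n}(\beta_0,t)$ is bounded above and below by constant multiples of sums, over the cubes, of integrals
\[
\int_{[0,1]^p}\mathbf 1\{x^a\le C/m,\ x^{a'}\le C/n\}\,x^{a''}dx,
\]
with different constants $C$ in the two bounds. Cubes with $a=0$ or $a'=0$ contribute nothing for large $m$. In the other cubes, substitute $x_j=m^{-w_j}$. The integral becomes
\[
(\log m)^p\int_{w\ge0}\mathbf 1\{a^\top w\ge1+o(1),\ a'^\top w\ge\gamma+o(1)\}\,m^{-(a''+\mathbf 1)^\top w}dw=m^{-v(\gamma)+o(1)},
\]
where
\[
v(\gamma)=\min\{(a''+\mathbf 1)^\top w:\ w\ge0,\ a^\top w\ge1,\ a'^\top w\ge\gamma\}.
\]
By linear programming duality, $v(\gamma)$ is the maximum of $z_1+\gamma z_2$ over the bounded rational polygon $\{z\ge0:z_1a+z_2a'\le a''+\mathbf 1\}$. It is thus a maximum of finitely many affine functions with rational coefficients. The assertion holds with $g$ equal to the minimum of $v$ over the cubes, minus $p/2$.

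(ii) The rank is maximal outside the zero set of a nonzero minor, and it is constant near each point where it is maximal. By the constant rank theorem, there are local coordinates $x$ centered at $\beta_0$ in which $\|\beta-\beta_0\|\asymp\|x\|$ and $D(\beta,\beta_0)\asymp\|(x_1,\dots,x_q)\|$. Both balls in \eqref{eq:sandwich} therefore have volume of order $n^{-q/2}m^{-(p-q)/2}$.

To identify the rank, note that $H(\beta_0+tu,\beta_0)^2/t^2\to u^\top\Gamma_1u/4$ by Lemma \ref{lem:envelope}. Theorem \ref{thm:moments} then shows that $\Gamma_1$ and the Jacobian of $\Phi_K$ have the same kernel.

(iii) On the ball $\{\|\beta\|\le cm^{-1/2}\}$ we have $|M_k|\le Cm^{-k/2}$. For each $k\le K$, divide this range into intervals of length at most $cn^{-1/2}$. The ball is thereby divided into at most $C\prod_{k\le K}\max(1,n/m^k)^{1/2}$ cells. For small $c$, each cell lies in $\mathcal S_{m,n}(\beta_0,t_1)$ for any of its points $\beta_0$. Choosing a cell of largest volume proves \eqref{eq:worst}.

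For the reverse inequality we use the solution of Hua's problem by \citet[Theorem 1.3]{ACK}: the function
\[
E_l(z)=\int_0^1\exp\{i(z_1x+\dots+z_lx^l)\}\,dx
\]
belongs to $L^p(\R^l)$ if $p>l(l+1)/2+1$. Let $l\le L$ be the number of integers $k\ge1$ with $m^k<n$. The case $l=0$ is immediate from \eqref{eq:sandwich}, so let $l\ge1$.

Put $s=t_2m^{-1/2}$. For $k\le L$, the $k$th cumulant of $\beta^\top X$ is a nonzero multiple of $\sum_j\beta_j^k$. Hence every $\beta\in\mathcal S_{m,n}(\beta_0,t_2)$ satisfies
\[
\max_j|\beta_j-\beta_{0j}|\le s,\qquad\max_{k\le l}\Big|\sum_j(\beta_j^k-\beta_{0j}^k)\Big|\le Cn^{-1/2}.
\]
Let $U_j$ be independent and uniform on $[\beta_{0j}-s,\beta_{0j}+s]$. The characteristic function of $(U_j,\dots,U_j^l)$ has modulus $|E_l(A_jz)|$, where $A_j$ is triangular with diagonal entries $(2s)^k$, $k\le l$. By H\"older's inequality,
\[
\int\prod_{j=1}^p|E_l(A_jz)|\,dz\le(2s)^{-l(l+1)/2}\|E_l\|_p^p.
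\]
By Fourier inversion, $(\sum_jU_j^k)_{k\le l}$ has a density bounded by $Cs^{-l(l+1)/2}$. Therefore, uniformly in $\beta_0$,
\[
\vol\mathcal S_{m,n}(\beta_0,t_2)\lesssim s^{p-l(l+1)/2}n^{-l/2}\asymp m^{-p/2}\prod_{k\le l}(m^k/n)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Every $M_k$ is a polynomial in $M_1$ and $M_2$. With $u=\beta-\beta_0$ and $\Sigma=\Sigma_X+\mu\mu^\top$, we thus have
\[
D(\beta,\beta_0)\asymp|\mu^\top u|+|2\beta_0^\top\Sigma u+u^\top\Sigma u|.
\]
The first two cases follow from Theorem \ref{thm:gain}(ii), with $q=1$ and $q=2$. In the third case $\Sigma\beta_0\in\R\mu$, so $D\asymp|\mu^\top u|+\|u\|^2$. The balls in \eqref{eq:sandwich} then have volume of order $n^{-1/2}\min(m^{-1/2},n^{-1/4})^{p-1}$, which gives the formula.

For the last assertion, change coordinates so that $\Sigma_X=I_p$. The spherical cap
\[
\{\beta:\|\beta\|=\|\beta_0\|,\ \|\beta-\beta_0\|\le cm^{-1/2}\}
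\]
lies in $\mathcal S_{m,n}(\beta_0,t_1)$. Let $\nu$ be its normalized surface measure. Center at $\beta_0$, and stretch the tangential directions by $\sqrt m$ and the normal direction by $m$. This multiplies volumes by $m^{(p+1)/2}$.

The image of $\nu$ converges weakly to a measure on a bounded piece of a paraboloid, and this limit gives mass zero to every hyperplane. By compactness there is $w>0$ such that, for large $m$, every slab of width $w$ has image measure less than $1/2$. A convex set of image measure at least $1/2$ therefore has width at least $w$ in every direction. By John's ellipsoid theorem its volume is at least $cw^p$. Now apply \eqref{eq:half}.
\end{proof}

\section*{Appendix B: Auxiliary results and their proofs}

\begin{lemma}\label{lem:division}
\begin{enumerate}[(i)]
\item A function $g\in C^\infty(\R^{2p})$ belongs to $J$ if and only if $\mathcal Lg=0$ for every point functional $\mathcal L$ which vanishes on $J$.
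\item There are an integer $r$, a closed ball $U\subset\R^{2p}$ and a constant $C$ such that $|g|\le C\|g\|_{r,U}\,D$ on $\Theta^2$ for all $g\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the division theorem of \citet[Chapter VI, Theorem 1.1]{Mal}. It states that a smooth function lies in the ideal generated by finitely many real analytic functions if and only if, at every point, its Taylor series lies in the ideal of formal power series generated by their Taylor series.

Suppose that $g$ satisfies the condition in (i), and fix a point. By finite-dimensional duality, the Taylor polynomial of $g$ of any order agrees with that of some element of $J$. By Krull's intersection theorem, the Taylor series of $g$ then lies in the formal ideal. Hence $g\in J$. The converse is trivial.

By (i), $J$ is closed in the Fr\'echet space $C^\infty(\R^{2p})$. The map $\psi\mapsto\sum_{k\le K}\psi_k\Delta_k$ is a continuous linear surjection from $C^\infty(\R^{2p})^K$ onto $J$, so it is open. The image of $\{\psi:\sup_{\Theta^2}\|\psi\|<1\}$ thus contains a set $\{g\in J:\|g\|_{r,U}\le1/C\}$. Each $g$ in this set satisfies $|g|\le D$ on $\Theta^2$, by the Cauchy--Schwarz inequality. Scaling gives (ii).
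\end{proof}

\begin{lemma}\label{lem:envelope}
Under (A0) and (A1), $f_\beta(y)$ is positive and smooth in $(\beta,y)$, and the following hold.
\begin{enumerate}[(i)]
\item For each $\beta\in\R^p$ and each multi-index $\nu$, there is $c>0$ with $\int e^{c|y|}|\partial_\beta^\nu f_\beta(y)|\,dy<\infty$.
\item For each integer $r$ and closed ball $U\subset\R^p$, the function $W(y)=\|\beta\mapsto\sqrt{f_\beta(y)}\|_{r,U}$ satisfies $\int(1+|y|)^kW(y)^2dy<\infty$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
All derivatives of $f$ are integrable, and hence all are bounded. We may therefore differentiate $f_\beta(y)=\E f(y-\beta^\top X)$ under the expectation. This gives
\[
\frac{\partial_\beta^\nu f_\beta(y)}{f_\beta(y)}=(-1)^{|\nu|}\,\E_\beta\Big[X^\nu\,\frac{f^{(|\nu|)}(\epsilon)}{f(\epsilon)}\ \Big|\ Y=y\Big].
\]
By Jensen's inequality, each moment of this ratio under $f_\beta$ is bounded uniformly in $\beta$. Since $f_\beta$ has an exponential moment, (i) follows from the Cauchy--Schwarz inequality.

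Each derivative $\partial_\beta^\nu\sqrt{f_\beta}$ equals $\sqrt{f_\beta}$ times a polynomial in such ratios. By H\"older's inequality, $\int(1+|y|)^k(\partial_\beta^\nu\sqrt{f_\beta(y)})^2dy$ is bounded on $U$. To obtain (ii), apply \eqref{eq:sobolev} for each $y$ and integrate.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\mathcal V$ be a semialgebraic set of dimension less than $l$. For $v\in\mathcal V$, let $\Lambda_v:\R^N\to\R^l$ be a surjective linear map depending semialgebraically on $v$. Then $\bigcup_{v\in\mathcal V}\ker\Lambda_v$ lies in the zero set of a nonzero polynomial.
\end{lemma}

\begin{proof}
The semialgebraic set $\{(v,x):\Lambda_vx=0\}$ has fibers of dimension $N-l$ over $\mathcal V$, so its dimension is less than $N$. Neither projection nor Zariski closure increases the dimension of a semialgebraic set \citep[Sections 2.8 and 9.3]{BCR}. Hence the union is contained in a proper algebraic subset of $\R^N$.
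\end{proof}

\end{document}
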